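\documentclass[11pt,reqno]{amsart}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EQ}{\mathrm{E}_Q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\HH}{\mathscr{H}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}

\title[Cooperative Beam Tracking in Background Light]
{The Limits of Cooperative Optical Beam Tracking between Drifting
Stations in Background Light}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two stations of a free-space optical link stay aligned by tracking
each other's beams, so a station that loses its aim also deprives its
partner of measurements. We study this loop in the space-time Poisson
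model of cooperative beam tracking, with time-invariant Gauss--Markov
disturbances, bounded peak power, and uniform background light. Suppose
that the covariance of the four pointing disturbances grows at least
linearly in every direction, as it does when the two platforms drift
independently. We prove that, for every power and every positive
background level, no control law gains more than a constant amount of
expected energy over open-loop pointing from a known initial state. The
constant does not depend on the horizon, and the law may be centralized.
The expected total time of two-way alignment is also finite. For
nondegenerate Brownian drift and instantaneous steering, we further show
that the power needed to deliver a fixed small fraction of the available
energy over a horizon $T$ is $(\log T)^{1+o(1)}$, whereas a constant
power suffices when there is no background light.
\end{abstract}

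\maketitle

\section{Introduction}
A narrow laser beam carries data only while it is aimed at the receiver.
In a two-way free-space link, each station finds the direction in which
to transmit by observing where the light of its partner comes
from~\cite{GK}. This arrangement, known as \textit{cooperative beam
tracking}, has a built-in weakness. A pointing error at one station dims
the beacon of the other, whose own pointing then deteriorates. The basic
question about such a loop is whether it can be kept running, and at what
power.

Performance and stability of the loop were first analyzed for
deterministic models and proportional controllers~\cite{WG,MSP}.
Komaee~\cite{Kom} formulated a stochastic model, built on the space-time
point process models of Snyder, Fishman, and Rhodes~\cite{SF,RS}. That
paper poses the problem of maximizing the expected energy exchanged over
a finite horizon and proposes a law which centers the estimated spot on
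each detector. A related one-way problem is treated in~\cite{KKN}. In the
model of~\cite{Kom}, every detected photon comes from the opposite
station. Real detectors also record background light and dark counts. The
resulting false alarms have been studied for particular acquisition
schemes, for example in~\cite{BA}, but we know of no earlier result on
their effect on the cooperative loop that covers all control laws.

In this paper we add a uniform background to the time-invariant version
of the model of~\cite{Kom}, with bounded peak power. When the
disturbances spread at least diffusively in all four angular directions
and the initial state is known, Theorem~\ref{T1} solves the resulting
control problem up to an additive constant, uniformly in the horizon. To
that accuracy, \emph{open-loop pointing is optimal}, however strong the
beams and however weak the background. For nondegenerate Brownian drift,
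Theorem~\ref{T2} shows that the conclusion fails without background
light, so that the noiseless model is a singular limit. It also
determines, up to a factor $\log\log T$, the power required to keep the
link for a time~$T$ with instantaneous steering.

The closest mathematical work concerns a signal planted in noise at the
times of a hidden renewal process~\cite{HK,LPP}, or along a hidden
path~\cite{ACHZ,BP,KL}. From~\cite{LPP,BP} we take the idea of bounding
the second moment of a likelihood ratio restricted to well-behaved hidden
trajectories. Martingale $L^2$ estimates of this type are also standard
for directed polymers~\cite{Bol}. In those problems the observer is
passive. Limits of adaptive sensing are known for other moving
signals~\cite{CT}. The difficulty here is that the times at which the
signal is present are themselves produced by feedback from the noisy
record. The second moment and the sparseness of those times must therefore
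be controlled together, for every feedback law and at every signal
strength. We do not use the filtering or optimality statements
of~\cite{Kom}.

\section{System Description}
Each station carries a laser, a lens, and a position-sensitive
photodetector on one steerable platform. We label the stations $a$
and~$b$; whenever $i$ is one of them, $j$ is the other. The angular error
of station~$i$ has two effects. It displaces the spot of light on
detector~$i$, and it attenuates the light that reaches detector~$j$. Thus
a station can observe its own error only while its partner is aiming
well. Propagation delay is neglected. Background counts fall uniformly on
both detectors and cannot be told from signal counts individually.

The following informal picture explains the results. Suppose that
alignment was lost $t$ time units ago and that the errors diffuse. Each
station is then uncertain of its direction over about $t$ resolution
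cells, and a searching beam hits its target at a rate of order~$1/t$.
Without background light a single photon reveals the direction, and a
strong beam restores the link quickly. With background light, the
receiver must find the signal among about $t$ noisy cells, which takes
about $\log t$ units of evidence. Each photon supplies a bounded amount.
A pause of length~$g$ between photons uses up an amount of order
$\log(1+g)$, because the spot drifts during the pause. The transmitter
has no feedback yet, so it cannot prevent pauses. We will show that in
two angular dimensions the pauses outweigh the photons at every fixed
power.

\section{The Model}
We collect the uncontrolled states of both pointing assemblies and of the
line of sight in one vector $x_t$, which obeys
\begin{equation*}
dx_t=Ax_t\,dt+D\,dW_t,\qquad X_t^i=C^ix_t\in\mathbb{R}^2 .
\end{equation*}
Here $A$, $D$, $C^a$, $C^b$ are constant matrices and $W$ is a standard
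Wiener process. By linearity, the error of station~$i$, measured in its
focal plane, is
\begin{equation*}
y_t^i=X_t^i-v_t^i,
\end{equation*}
where $-v_t^i$ is the response of the pointing assembly to its input. We
regard $v=(v^a,v^b)$ as the control.

Let $\Gamma(t)$ be the covariance of $X_t=(X_t^a,X_t^b)$ given~$x_0$, and
let $\Gamma^i(t)$ be its diagonal $2\times2$ blocks. These matrices are
nondecreasing in~$t$. Our \emph{drift condition} is that, for some
$\kappa>0$ and $N\in[1,\infty]$,
\begin{equation}\label{drift}
\Gamma(t)\ge\kappa\min(t,N)\,I_{4\times4},\qquad t\ge1 .
\end{equation}
As in~\cite{Kom}, let the two platform noises be independent of each
other and of the line of sight. Then~\eqref{drift} holds as soon as each
platform satisfies the corresponding $2\times2$ bound, whatever the
motion of the line of sight. Brownian and integrated Brownian drift give
$N=\infty$. First-order stable drift gives a finite~$N$, namely its
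relaxation time.

Let $\beta(y)=\exp(-\rho\|y\|^2)$, $\rho>0$, be the beam profile. Let the
spot profile $\gamma$ be the centered Gaussian density on $\mathbb{R}^2$
with positive definite covariance~$R$. The record $Y^i$ of detector~$i$
is a space-time point process on $[0,\infty)\times\mathbb{R}^2$ with
stochastic rate
\begin{equation*}
\lambda+\mu_t^i(r),\qquad
\mu_t^i(r)=\nu_t^i\,\beta(y_t^j)\,\gamma(r-y_t^i).
\end{equation*}
The constant $\lambda\ge0$ is the background level; in~\cite{Kom} it is
zero. The powers $\nu_t^a,\nu_t^b$ are measurable processes with values
in $[0,\bar\nu]$, which account for fading and modulation. We assume that
$(x_0,\nu^a,\nu^b)$ is independent of~$W$. For $\lambda>0$ the controlled
system is constructed by the usual change of measure, recalled in
Appendix~\ref{A}.

A control is \emph{admissible} if it is predictable with respect to both
records and an independent random seed. It is \emph{decentralized} if
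$v^i$ uses only $Y^i$ and a private seed. Upper bounds over admissible
controls apply in particular to assemblies with limited speed and to
finite or pixelated detectors. Our constructive result uses a
decentralized, piecewise constant~$v$. It thus assumes instantaneous
steering, as does the impulsive law of~\cite{Kom}.

For weights $\alpha^a,\alpha^b\in[0,1]$, the objective is the expected
received energy
\begin{equation*}
J(T)=\E\int_0^T\bigl(\alpha^a\nu_t^a\beta(y_t^b)
+\alpha^b\nu_t^b\beta(y_t^a)\bigr)dt .
\end{equation*}
We also consider the \emph{two-way alignment time}
\begin{equation*}
U(T)=\E\int_0^T\beta(y_t^a)\beta(y_t^b)\,dt .
\end{equation*}
The expected time during which both errors have norm at most $z$ does not
exceed $e^{2\rho z^2}U(T)$.

\section{The Control Problem}
We first describe what can be achieved without any measurement. A
Gaussian integration gives
\begin{equation}\label{q}
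\max_{u\in\mathbb{R}^2}\E\bigl[\beta(X_t^i-u)\,\big|\,x_0\bigr]
=q^i(t):=\det\bigl(I+2\rho\Gamma^i(t)\bigr)^{-1/2},
\end{equation}
the maximum being attained at the conditional mean. Hence, when $x_0$ is
deterministic, the open-loop control $v_t^i=\E X_t^i$ yields
\begin{equation*}
J^\circ(T)=\int_0^T\bigl(\alpha^a\E[\nu_t^a]\,q^b(t)
+\alpha^b\E[\nu_t^b]\,q^a(t)\bigr)dt .
\end{equation*}

\begin{theorem}\label{T1}
Let $\lambda>0$ and assume~\eqref{drift}. There exist $\delta>0$ and
$K<\infty$, depending only on $\kappa,\lambda,\bar\nu,\rho,R$, such that
for every law of $x_0$, every admissible control, and every finite
$T\le N^{1+\delta}$,
\begin{equation*}
J(T)\le J^\circ(T)+K\qquad\text{and}\qquad U(T)\le K .
\end{equation*}
Moreover, if $\nu^a=\nu^b=0$ on $[0,\ell]$, where $1\le\ell\le T$, then
\begin{equation}\label{fade}
U(T)-U(\ell)\le K\ell^{-\delta}.
\end{equation}
\end{theorem}
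\begin{proof}
See Appendix~\ref{A}.
\end{proof}

In the rest of this section $\alpha^a=\alpha^b=1$, the powers
$\nu_t^a=\nu_t^b=\nu>0$ are constant, and $\Sigma$ is a positive definite
$4\times4$ matrix with diagonal blocks~$\sigma^2I$.

\begin{corollary}
Let $\lambda>0$ and $X_t=\Sigma^{1/2}W_t$. For every fixed $\nu$, as
$T\to\infty$,
\begin{equation*}
\sup_vJ(T)=\frac{\nu}{\rho\sigma^2}\log T+O(1),
\end{equation*}
whether the supremum is over admissible or over decentralized controls.
\end{corollary}
\begin{proof}
Here $N=\infty$, and the control $v=0$ attains
$J^\circ(T)=\frac{\nu}{\rho\sigma^2}\log(1+2\rho\sigma^2T)$.
\end{proof}

The effect does not depend on the disturbances being unbounded in
variance. It appears in steady state when they are stable and range over
many beamwidths.

\begin{corollary}
Let $\lambda>0$ and $dX_t=-N^{-1}X_tdt+\Sigma^{1/2}dW_t$ with
$1\le N<\infty$. There are $\delta>0$ and $K$, independent of~$N$, such
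that every admissible control satisfies
\begin{equation*}
\limsup_{T\to\infty}\frac{J(T)}{J^\circ(T)}\le1+KN^{-\delta/2},\qquad
\limsup_{T\to\infty}\frac{U(T)}{T}\le KN^{-1-\delta}.
\end{equation*}
\end{corollary}
\begin{proof}
We have $\Gamma(t)=\frac N2(1-e^{-2t/N})\Sigma\ge0.4\min(t,N)\Sigma$.
Also $q^i(\infty)=(1+\rho\sigma^2N)^{-1}$, and
$q^i(t)-q^i(\infty)\le e^{-2t/N}q^i(t)$ has integral at most
$K\log(1+N)$. Apply Theorem~\ref{T1}, conditionally on the past, to
consecutive intervals of length $N^{1+\delta}$. Each contributes at most
$2\nu q^a(\infty)N^{1+\delta}+K\log(1+N)$ to $J$ and at most $K$ to~$U$.
Finally, $J^\circ(T)/T\to2\nu q^a(\infty)$.
\end{proof}

\begin{remark}
For $N=\infty$, inequality~\eqref{fade} says that the damage done by a
long fade is permanent. The expected two-way alignment time over the
whole future tends to zero with the length of the fade, whatever
reacquisition procedure is used.
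\end{remark}

At high power our proof gives a very large $K$ and a very small~$\delta$.
The next theorem shows how the lifetime of the link actually depends on
the power. Define the \emph{efficiency} $\eta=J(T)/(2\nu T)\in[0,1]$.

\begin{theorem}\label{T2}
Let $X_t=\Sigma^{1/2}W_t$. There are positive constants
$c_1,c_2,\eta_0,T_0$, depending only on $\Sigma,\lambda,\rho,R$, with the
following properties.
\begin{enumerate}
\item[(i)] If $\lambda>0$, $T\ge T_0$, and
$\nu\le c_1\log T/(\log\log T)^2$, every admissible control has
$\eta\le T^{-4/5}$.
\item[(ii)] If $\lambda>0$, $T\ge T_0$, and
$\nu\ge c_2\log T/\log\log T$, some decentralized control has
$\eta\ge\eta_0$.
\item[(iii)] If $\lambda=0$ and $\nu\ge c_2$, a single decentralized
control has $\eta\ge\eta_0$ for all $T\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is proved in Appendix~\ref{B}. Parts (ii) and (iii) follow from
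Lemma~\ref{L1} below.
\end{proof}

The control law is an expanding random search with a threshold detector.
Divide time into slots of length $\epsilon\le1$ and the plane into unit
squares. If $\lambda>0$, retain only the squares whose centers have norm
at most~$T$; if $\lambda=0$, retain them all. Station~$i$ stores an
estimate $\hat X^i$, initially~$0$, and an age $g^i$, which starts at $1$
and grows at unit speed. At the start of each slot it draws a standard
Gaussian vector $\xi$ and holds
\begin{equation}\label{law}
v^i=\hat X^i+\sqrt{g^i}\,\xi
\end{equation}
throughout the slot. A count at position $r$ is filed at $r+v^i$. If some
retained square receives at least $n$ counts during the slot, the station
\emph{updates} at the end of the slot: $\hat X^i$ becomes the center of
such a square and $g^i$ is reset to~$1$.

\begin{lemma}\label{L1}
There are $\epsilon,p>0$, independent of $\nu$ and $T$, such that the
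law~\eqref{law} with $n=p\nu\epsilon/2$ satisfies parts {\rm(ii)} and
{\rm(iii)} of Theorem~\ref{T2} for suitable $c_2,\eta_0,T_0$.
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $\nu$ or~$T$. Let $p$ be the
minimum of $\beta(y)\int_B\gamma(r-x)dr$ over $\|y\|\le2$, unit
squares~$B$, and points $x$ within distance $1$ of~$B$. By taking $c_2$
large after $\epsilon$ has been chosen, we may assume $n\ge4$.

At the start of a slot call the station of smaller age the \emph{leader},
with ties going to~$a$. Denote it by $i$, its age by $g$, and put
$e=X^i-\hat X^i$ and
\begin{equation*}
z=\|e\|^2/g,\qquad F=g^2+\|e\|^6/g .
\end{equation*}
Let $F'$ be the value of $F$ one slot later. Let $F^0\ge g^2$ be the
value it would take if neither station updated. Over one slot the
conditional mean of $\|e\|^6$ grows by at most $K\epsilon(\|e\|^4+1)$,
and $(g+\epsilon)^{-1}\le g^{-1}-\epsilon/(2g^2)$. Hence, given the past,
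the mean of $F^0-F$ is at most
\begin{equation}\label{F0}
\epsilon g\bigl(K+Kz^2-z^3/2\bigr)
\le-\tfrac14\epsilon g(1+z^3)+K'\epsilon g\one\{z\le z_0\},
\end{equation}
where $K'$ and $z_0$ do not depend on~$\epsilon$.

Suppose that $z\le z_0$ and that the square containing $X^j$ is retained.
With probability at least a constant times $1/g$, we have $\|y^i\|\le1$
at the start of the slot, and neither $X^a$ nor $X^b$ moves by more than
$1$ during it. Given such a path and control, station~$j$ files in that
square a Poisson number of signal counts with mean at least~$2n$. By
Chebyshev's inequality it updates with probability at least~$1/2$. So an
update has probability at least $p'/g$, with $p'>0$ independent
of~$\epsilon$, and the conditional mean of $F^0\one\{\text{update}\}$ is
at least~$p'g$. We choose $\epsilon=\min(1,p'/K')$, so that this offsets
the last term of~\eqref{F0}.

Next we show that the error $e'$ of either station just after a slot
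satisfies $\E[\|e'\|^6;\text{ that station updates}]\le K$. The chosen
square contains at least $n/2$ signal counts or at least $n/2$ background
counts. Signal counts are filed at the current disturbance plus offsets
$\xi_k$ of density~$\gamma$. In the first case, $\|e'\|$ is therefore at
most $1$, plus the oscillation of $X$ over the slot, plus
$(\frac2n\sum_k\|\xi_k\|^6)^{1/6}$, where the sum is over all signal
counts of the station in the slot. The sixth moment of this bound is at
most $K$ because $\nu\epsilon/n=2/p$. The second case arises only for
$\lambda>0$. Its probability is at most
$KT^2(6\lambda/n)^{n/2}\le T^{-12}$ when $c_2$ and $T_0$ are large. Since
$\|e'\|\le T+\|X\|$, the Cauchy--Schwarz inequality bounds its
contribution by~$K$.

If $\lambda>0$, the event that the square containing $X^j$ is not
retained contributes at most $K(T+1)P(\|X\|>T-1)\le K$ to the mean
of~\eqref{F0}. Altogether,
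\begin{equation*}
\E F'\le\E F-\tfrac14\epsilon\,\E[g(1+z^3)]+K .
\end{equation*}
Sum over the complete slots in $[0,T]$, starting from $F=1$. The average
of $\E[g(1+z^3)]$ over these slots is at most a constant~$K''$. So on
average at least half of them have $g(1+z^3)\le2K''$. In each such slot
the conditional mean of $\int\beta(y_t^i)dt$ is at least a positive
constant. This gives $\eta\ge\eta_0$.
\end{proof}

\section{Conclusion}
For independently drifting stations with bounded peak power, any amount
of background light limits the total benefit of feedback to a constant.
For Brownian drift with instantaneous steering, the power needed to keep
the link for a time $T$ is $(\log T)^{1+o(1)}$ with background light and
is bounded without it. Two questions are left open. The bounds of
Theorem~\ref{T2} differ by a factor $\log\log T$. Also,
condition~\eqref{drift} with large $N$ excludes the case in which only
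the common line of sight drifts, so that a station's own direction tells
it where its partner should aim.

\appendix
\section{Proof of Theorem~\ref{T1}}\label{A}
By conditioning, we may take $x_0,\nu^a,\nu^b$ to be deterministic. We
may also assume $\bar\nu\ge2$. Fix a finite horizon $T\le N^{1.01}$ and
put $\omega(t)=1+\min(t,N)$. Then
\begin{equation*}
\omega(t)\ge(1+t)^{0.99}\quad\text{and}\quad q^i(t)\le K/\omega(t),
\qquad0\le t\le T .
\end{equation*}
The letter $K$ denotes a constant that may change from line to line.
Through Step~III, the constants $K,K_1,K_2$ depend only on
$\kappa,\lambda,\rho,R$, and \emph{not} on~$\bar\nu$. We need the
following preliminaries.

\begin{enumerate}
\item[P-1)] \emph{Reference measure.} Under $Q$, let $Y^a,Y^b$ be
independent Poisson processes of rate~$\lambda$, independent of $W$ and
of the seed. Give each point a hidden mark, independent and uniform on
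$[0,1]$. Let $\F_t$ be the filtration of the seed, $W$, and the marked
points. Write $\langle\cdot\rangle$ for the $Q$-conditional expectation
given the seed and the entire unmarked records. The control is a function
of these data. Set $h_t=\sum_i\int\mu_t^i(r)dr\le2\bar\nu$ and
\begin{equation*}
L_t=e^{-\int_0^th_sds}\prod_{(i,s,r):\,s\le t}
\bigl(1+\mu_s^i(r)/\lambda\bigr),
\end{equation*}
the product being over the points of both records. For predictable
$\varphi$ put
\begin{equation*}
I_\varphi(t_0,t)=\frac1\lambda\sum_i\int_{(t_0,t]\times\mathbb{R}^2}
\varphi_s\,\mu_s^i(r)\bigl(Y^i(ds\times dr)-\lambda\,ds\,dr\bigr).
\end{equation*}
Then $L_t=1+I_\varphi(0,t)$ with $\varphi_s=L_{s-}$. As $\mu_s^i$ is
uniformly bounded in $L^1\cap L^\infty$, the process $L$ is a
square-integrable martingale. The law of the controlled system is
$dP=L_T\,dQ$; see~\cite{Bre}. Expectation under $P$ is denoted by~$\E$.

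\item[P-2)] \emph{Signal times.} Call $(i,s,r)$ a signal point if its
mark is at most $\mu_s^i(r)/(\lambda+\mu_s^i(r))$. Let $S$ be the set of
times of all signal points. Under $P$ it has $\F_t$-intensity~$h_t$. For
a measurable family $\HH$ of finite sets of times, define
\begin{equation*}
L_t^{\HH}=e^{-\int_0^th_sds}\sum_{\Pi}\prod_{(i,s,r)\in\Pi}
\mu_s^i(r)/\lambda\;\le L_t ,
\end{equation*}
where $\Pi$ ranges over the finite sets of points up to time $t$ whose
set of times belongs to~$\HH$. This is the average of
$L_t\one\{S\cap[0,t]\in\HH\}$ over the marks.

\item[P-3)] \emph{Restart.} Under $Q$ the noises start afresh at a
stopping time~$\tau$, and $L$ factorizes at~$\tau$. Hence under $P$,
given $\F_\tau$, the future is a copy of the model with initial
state~$x_\tau$, shifted powers, and an admissible control.

\item[P-4)] \emph{Sparse sets.} For $B=\{t_1<\dots<t_n\}$ define
\begin{equation*}
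H(B)=\sum_{k=2}^n\log(1+t_k-t_{k-1}),\qquad\Phi(B)=c|B|-H(B),
\end{equation*}
where $c\ge1$ is fixed in Step~II. Deleting points does not increase~$H$.
Let $\G$ be the family of finite sets all of whose nonempty subsets $B$
satisfy $\Phi(B)\le\frac12\log\max B$. This family is closed under taking
subsets, and its members contain no time below~$1$. Put
\begin{equation*}
\zeta=\inf\{t:S\cap[0,t]\notin\G\}.
\end{equation*}
If $\zeta<\infty$, there is $B\subset S$ with $\max B=\zeta$ and
$\Phi(B)>\frac12\log\zeta$, all of whose gaps are smaller
than~$\sqrt\zeta$.
\begin{proof}
Some $B$ has the first two properties. If it has a gap $g\ge\sqrt\zeta$,
split it at the last such gap into an earlier part $B'$ and a later
part~$B''$. Then $\Phi(B')\le\frac12\log\zeta\le\log(1+g)$, so
$\Phi(B'')\ge\Phi(B)$.
\end{proof}
\end{enumerate}

Steps I--III show that feedback is almost useless before~$\zeta$.
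Steps IV and~V deduce that $\zeta$ is unlikely to occur late. Step~VI
combines these facts.

\medskip\noindent\textbf{Step I: Fluctuations, uniformly in the control.}
Write $\|F\|_*^2=\sum_i\int F^i(r)^2dr$. For predictable $\varphi$ with
$0\le\varphi_s\le L_{s-}$, put
\begin{equation*}
V_\varphi(s)=\EQ\|\langle\varphi_s\mu_s\rangle\|_*^2,\qquad
I=I_\varphi(t_0,t).
\end{equation*}
Let $f_t$ be any one of $\beta(y_t^a)$, $\beta(y_t^b)$, and
$\beta(y_t^a)\beta(y_t^b)$. We claim that
\begin{align}
\EQ\langle I\rangle^2&\le K\int_{t_0}^tV_\varphi(s)\,ds,\label{Ia}\\
\EQ\langle If_t\rangle^2&\le
K\int_{t_0}^t\omega(t-s)^{-1}V_\varphi(s)\,ds,\label{Ib}\\
\EQ\|\langle I\mu_t\rangle\|_*^2&\le
K\bar\nu^2\int_{t_0}^t\omega(t-s)^{-2}V_\varphi(s)\,ds.\label{Ic}
\end{align}

Let $Z$ be $X^a$, $X^b$, or $X$, and let $d\in\{2,4\}$ be its dimension.
For a Gaussian function $G$ on $\mathbb{R}^d$ and a deterministic~$u$,
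put $\Psi(u)=\langle I\,G(Z_t-u)\rangle$. Under $Q$ the state is
independent of the marked points. As in the derivation of the Zakai
equation, the conditional expectation therefore passes under the
stochastic integral. Thus $\Psi(u)$ is a compensated Poisson integral
with integrand
\begin{equation*}
\lambda^{-1}\langle\varphi_s\mu_s^i(r)G_s(u)\rangle,\qquad
G_s(u)=\EQ[G(Z_t-u)\,|\,x_s].
\end{equation*}
By~\eqref{drift},
$\int G_s(u)^2du\le\sup G_s\cdot\int G\le K\omega(t-s)^{-d/2}$. The
isometry for compensated Poisson integrals and Minkowski's inequality in
$L^2(du)$ give
\begin{equation}\label{Psi}
\EQ\int\Psi(u)^2du\le K\int_{t_0}^t\omega(t-s)^{-d/2}V_\varphi(s)\,ds .
\end{equation}
The same argument with $G=1$ and no integration over $u$
gives~\eqref{Ia}.

Now $\beta=\psi*\psi$, where $\psi=(4\rho/\pi)^{1/2}\beta^2$ has unit
$L^2$ norm. With $Z=X^i$ and $G=\psi$, we obtain
\begin{equation*}
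|\langle I\beta(y_t^i)\rangle|=|(\psi*\Psi)(v_t^i)|\le\|\Psi\|_{L^2},
\end{equation*}
whatever the value of~$v_t^i$. For the product $\beta(y_t^a)\beta(y_t^b)$
use $Z=X$ and $G=\psi\otimes\psi$. So~\eqref{Psi} implies~\eqref{Ib}.
Finally take $G=\gamma\otimes\psi$. Then
\begin{equation*}
\langle I\mu_t^a(r)\rangle
=\nu_t^a\int\psi(v_t^b-u)\,\Psi(r+v_t^a,u)\,du ,
\end{equation*}
and the $L^2(dr)$ norm of this is at most $\bar\nu\|\Psi\|_{L^2}$. The
case of $\mu^b$ is symmetric, and~\eqref{Ic} follows.

\medskip\noindent\textbf{Step II: The second moment on sparse sets.}
Let $\HH\subset\G$ be closed under taking subsets. Put
$\HH/s=\{B:B\cup\{s\}\in\HH\}$. This family is contained in $\HH$, is
closed under taking subsets, and is empty for $s<1$. Write $V^{\HH}$ for
$V_\varphi$ with $\varphi_s=L_{s-}^{\HH}$.

The process $L^{\HH}$ has drift $-h_sL_s^{\HH}$, and it jumps by
$L_{s-}^{\HH/s}\mu_s^i(r)/\lambda$ at a point $(i,s,r)$. Since
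$L^{\HH/s}\le L^{\HH}$, compensating the jumps leaves a nonpositive
drift. Hence, pathwise,
\begin{equation}\label{duh}
0\le L_t^{\HH}\le L_{t_0}^{\HH}+I_\varphi(t_0,t),\qquad
\varphi_s=L_{s-}^{\HH/s}.
\end{equation}
Let $t\ge1$. For a fixed value of $v_t$, the mean of $\mu_t^i(r)$ given
$x_{t/2}$ is at most $K\bar\nu\omega(t/2)^{-2}$, and its integral over
$r$ is at most $K\bar\nu\omega(t/2)^{-1}$. Therefore
\begin{equation*}
\|\langle L_{t/2}^{\HH}\mu_t\rangle\|_*^2
\le K\bar\nu^2\omega(t/2)^{-3}\langle L_{t/2}^{\HH}\rangle^2 .
\end{equation*}
Use~\eqref{duh} on $(t/2,t]$ together with~\eqref{Ic}, and on $(0,t/2]$
together with~\eqref{Ia}. For some $K_1\ge1$ we find
\begin{equation}\label{rec}
V^{\HH}(t)\le K_1\bar\nu^2\Bigl(t^{-2.97}
+\int_1^t\mathcal{K}(s,t)\,V^{\HH/s}(s)\,ds\Bigr),
\end{equation}
where $\mathcal{K}(s,t)=t^{-2.97}$ for $s\le t/2$ and
$\mathcal{K}(s,t)=(1+t-s)^{-1.98}$ for $s>t/2$.

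Iterate~\eqref{rec}, starting from $\HH=\G$. The remainder tends to zero,
because the kernel is a bounded Volterra kernel and the functions
$V^{\HH}$ are uniformly bounded on $[0,T]$. Since $V^{\HH}=0$ when $\HH$
is empty, we get, with $t_n=t$,
\begin{equation*}
V^{\G}(t)\le\sum_{n\ge0}(K_1\bar\nu^2)^{n+1}\int
t_0^{-2.97}\prod_{k=1}^n\mathcal{K}(t_{k-1},t_k)\,dt_0\cdots dt_{n-1},
\end{equation*}
where the integral is over $1<t_0<\dots<t_{n-1}<t$ with
$\{t_0,\dots,t_{n-1}\}\in\G$. On this domain the definition of $\G$ gives
\begin{equation*}
1\le t^{1/20}e^{-cn/10}\prod_{k=1}^n(1+t_k-t_{k-1})^{1/10}.
\end{equation*}
Splitting the integral at $t/2$ shows that, for some $K_2\ge1$,
\begin{equation*}
\int_1^t\mathcal{K}(s,t)(1+t-s)^{1/10}s^{-2.8}ds\le K_2t^{-2.8}.
\end{equation*}
We now fix $c=10\log(2K_1K_2\bar\nu^2)$. Integrating successively over
$t_0,t_1,\dots$ and summing the geometric series, we obtain
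\begin{equation}\label{V}
V^{\G}(t)\le2K_1\bar\nu^2\,t^{-2.75},\qquad1\le t\le T .
\end{equation}

\medskip\noindent\textbf{Step III: Pointing before $\zeta$.}
Let $2^{10}\le t\le T$, so that $t^{0.9}\le t/2$. Let $\tau\ge t^{0.9}$
be a stopping time and let $\xi\in[0,1]$ be $\F_\tau$-measurable. Then
\begin{equation}\label{key}
\E[\xi\one\{\tau<t\le\zeta\}f_t]
\le\EQ[\xi\one\{\tau<t\wedge\zeta\}L_\tau f_t]+K\bar\nu t^{-5/4}.
\end{equation}
Indeed, the left side is at most
$\EQ[\xi\one\{\tau<t\wedge\zeta\}L_{t\wedge\zeta}f_t]$. This differs from
the first term on the right by $\EQ[I_\varphi(t^{0.9},t)f_t]$, where
$\varphi_s=\xi\one\{\tau<s\le\zeta\}L_{s-}$. The event $\{s\le\zeta\}$
equals $\{S\cap[0,s)\in\G\}$, so (P-2) gives $V_\varphi\le V^{\G}$.
By~\eqref{Ib} and~\eqref{V}, the square of the difference is at most
\begin{equation*}
K\bar\nu^2\int_{t^{0.9}}^t(1+t-s)^{-0.99}s^{-2.75}ds
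\le K\bar\nu^2\bigl(t^{-2.565}+t^{-2.74}\bigr),
\end{equation*}
which proves~\eqref{key}.

Under $Q$, the increments of $W$ after $\tau$ are independent of
$\F_\tau$ and the entire records jointly. Applying~\eqref{q}
in~\eqref{key}, we obtain
\begin{equation}\label{one}
\E[\xi\one\{\tau<t\le\zeta\}\beta(y_t^i)]
\le\E[\xi\one\{\tau<t\wedge\zeta\}q^i(t-\tau)]+K\bar\nu t^{-5/4}.
\end{equation}
For the product, take $\tau=t/2$ and $\xi=1$. The main term
of~\eqref{key} is then at most $K\omega(t/2)^{-2}$, so
\begin{equation}\label{two}
\E[\one\{t\le\zeta\}\beta(y_t^a)\beta(y_t^b)]\le K\bar\nu t^{-5/4}.
\end{equation}

\medskip\noindent\textbf{Step IV: The pauses outweigh the photons.}
The next lemma holds for every~$c$, which is why Theorem~\ref{T1} holds
at every power. It rests on the divergence of $\sum1/m$.

\begin{lemma}\label{L2}
Let $\tau_1\le\dots\le\tau_n$ be stopping times, strictly increasing
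while finite, and let $\mathcal{S}$ be the set of the finite ones.
Suppose that for some $K_0\ge1$, all $k$, and all integers $m\ge1$,
\begin{equation}\label{occ}
\E\bigl[\,|\mathcal{S}\cap[\tau_k,\tau_k+2^m)|\;\big|\;\F_{\tau_k}\bigr]
\le K_0m\quad\text{on }\{\tau_k<\infty\}.
\end{equation}
For every $c\ge1$ there is $\theta=\theta(K_0,c)>0$ such that, for
all~$z$,
\begin{equation*}
P\bigl(\Phi(B)>z\text{ for some nonempty }B\subset\mathcal{S}\bigr)
\le4ne^{-\theta z}.
\end{equation*}
\end{lemma}
\begin{proof}
Put $\varepsilon=(288cK_0^2)^{-1}$ and $\Lambda=20cK_0/\varepsilon^2$.
Fix an integer $M\ge6$ with $\log M\ge40c\Lambda$. Set $x=(2K_0M)^{-1}$
and $\theta=\log(1+x)/(4c)$, so that
$(16cK_0M)^{-1}\le\theta\le(8M)^{-1}$.

\emph{Thick points.} Say that $s\in\mathcal{S}$ is crowded at scale $m$
if $|\mathcal{S}\cap[s,s+2^m)|>\Lambda m$. Call $s$ \emph{thick} if the
sum of $1/m$ over its crowded scales $m\le M$ exceeds
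$\frac12\sum_{m\le M}1/m$, and \emph{thin} otherwise. Two applications of
Markov's inequality give
\begin{equation}\label{thick}
P(\tau_k\text{ is thick}\,|\,\F_{\tau_k})\le2K_0/\Lambda .
\end{equation}
A half-open interval of length $2^m$ contains at most $\Lambda m$ points
that are not crowded at scale~$m$, as one sees from the leftmost of them.
A nonempty $B\subset\mathcal{S}$ with gaps $g$ can be covered by at most
$1+\sum_g\min(1,g2^{-m})$ such intervals, since this is the mean number
of cells it meets in a randomly shifted grid. Count the points of $B$ not
crowded at scale~$m$, divide by $m$, and sum over $m\le M$. Using
$\sum_{m\ge1}\min(1,g2^{-m})\le3\log(1+g)$, we get
\begin{equation*}
\tfrac12\log M\cdot\#\{\text{thin points of }B\}
\le\Lambda\bigl(M+3H(B)\bigr).
\end{equation*}
By the choice of $M$, it follows that
\begin{equation}\label{score}
2c|B|-H(B)\le2c\,\#\{\text{thick points of }B\}+M/10 .
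\end{equation}

\emph{Heavy windows.} Let $\sigma_1=\tau_1$, and let $\sigma_{l+1}$ be
the first point of $\mathcal{S}$ in $[\sigma_l+2^M,\infty)$. For finite
$\sigma_l$, window $l$ is
$\mathcal{S}_l=\mathcal{S}\cap[\sigma_l,\sigma_l+2^M)$. Put
\begin{equation*}
n_l=|\mathcal{S}_l|,\qquad\bar n_l=\E[n_l\,|\,\F_{\sigma_l}],\qquad
\chi_l=\max_{\emptyset\ne B\subset\mathcal{S}_l}\bigl(2c|B|-H(B)\bigr).
\end{equation*}
Call the window \emph{heavy} if $\chi_l>M/2$. By~\eqref{score} it then
has more than $M/(5c)$ thick points. The event
$\{\tau_k\in\mathcal{S}_l\}$ is decided at time~$\tau_k$,
so~\eqref{thick} gives
\begin{equation*}
P(l\text{ heavy}\,|\,\F_{\sigma_l})\le\tfrac12\varepsilon^2\bar n_l/M .
\end{equation*}
As in Khas'minskii's lemma~\cite{Kha}, count increasing $d$-tuples of
points and apply~\eqref{occ} successively. This gives
$\E[\binom{n_l}{d}|\F_{\sigma_l}]\le(K_0M)^{d-1}\bar n_l$, and hence
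$\E[(1+x)^{n_l}-1\,|\,\F_{\sigma_l}]\le2x\bar n_l\le\bar n_l/M$. Since
$e^{2\theta\chi_l}\le(1+x)^{n_l}$, the conditional mean of
$e^{2\theta\chi_l}\one\{l\text{ heavy}\}$ is at most $2\bar n_l/M$. By
the Cauchy--Schwarz inequality,
\begin{equation}\label{heavy}
\E\bigl[e^{\theta\chi_l}\one\{l\text{ heavy}\}\,\big|\,
\F_{\sigma_l}\bigr]\le\varepsilon\bar n_l/M .
\end{equation}

\emph{Chains.} For $l'\ge l+2$ put
$d(l,l')=\sigma_{l'}-\sigma_l-2^M\ge2^M$. A chain is a sequence of
windows $l_1<l_2<\cdots$ whose consecutive indices differ by at
least~$2$. Its value is
\begin{equation*}
\sum_k\chi_{l_k}-\sum_k\log d(l_k,l_{k+1}).
\end{equation*}
Given $B\subset\mathcal{S}$, at least half of its points lie in windows
of one parity. Call this part~$B'$. Then $\Phi(B)\le2c|B'|-H(B')$, which
is at most the value of the chain of windows met by~$B'$.

Deleting a window that is not heavy from a chain of length at least two
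does not decrease the value. At an end of the chain this holds because
$\log d\ge M\log2>M/2$. In the interior it holds because
\begin{equation*}
d(l,l'')=d(l,l')+d(l',l'')+2^M\le3\cdot2^{-M}d(l,l')\,d(l',l'')
\end{equation*}
and $M\log2-\log3\ge M/2$. Therefore
\begin{equation}\label{chains}
\max_Be^{\theta\Phi(B)}\le e^{\theta M/2}
+\sum_{\text{chains of heavy windows}}e^{\theta\cdot\text{value}}.
\end{equation}

By~\eqref{heavy}, chains of length one contribute at most $n$ to the mean
of the sum. The value and heaviness of a chain ending at $l$ are
$\F_{\sigma_{l+1}}$-measurable. For $s\in\mathcal{S}_{l'}$ with
$l'\ge l+2$ we have $1+s-\sigma_{l+1}\le3d(l,l')$. So~\eqref{heavy} and
then~\eqref{occ} give
\begin{align*}
&\E\Bigl[\sum_{l'\ge l+2}d(l,l')^{-\theta}e^{\theta\chi_{l'}}
\one\{l'\text{ heavy}\}\,\Big|\,\F_{\sigma_{l+1}}\Bigr]\\
&\qquad\le\frac{3\varepsilon}{M}\,
\E\Bigl[\sum_{s\in\mathcal{S},\,s\ge\sigma_{l+1}}
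(1+s-\sigma_{l+1})^{-\theta}\,\Big|\,\F_{\sigma_{l+1}}\Bigr]\\
&\qquad\le\frac{3\varepsilon}{M}\int_0^\infty
\theta e^{-\theta u}K_0(1+2u)\,du
\le\frac{9\varepsilon K_0}{M\theta}\le\frac12 .
\end{align*}
Thus each additional window at least halves the mean contribution. The
mean of~\eqref{chains} is at most $2+2n\le4n$, and Markov's inequality
completes the proof.
\end{proof}

\noindent\textbf{Step V: The tail of $\zeta$.}
From here to the end of this appendix, constants may depend on~$\bar\nu$.
Choose $K_3$ with $\bar\nu(q^a+q^b)\le K_3/\omega$. Put $K_0=2+2K_3$,
take $\theta$ from Lemma~\ref{L2}, and set $\delta=\min(1/100,\theta/22)$.
Assume $T\le N^{1+\delta}$, so that $\omega(t)\ge t^{1-\delta}$ on
$[1,T]$. We claim that
\begin{equation}\label{tail}
P(t<\zeta\le T)\le Kt^{-3\delta},\qquad t\ge1 .
\end{equation}
By summing over dyadic intervals, it suffices to prove this bound for
$P(t<\zeta\le t')$, where $t'=2t\wedge T$ and $t<T$ exceeds a large
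constant.

Let $\tau_1<\tau_2<\cdots$ be the points of $S$ in $(t/2,t'\wedge\zeta]$,
with $\tau_k=\infty$ if there are fewer than~$k$. Apply~\eqref{one} at
each time $s\in(t/2,t']$ with $\tau=s/2$. It shows that the expected
number of these points is at most~$Kt^\delta$. With
$n=\lceil t^{4\delta}\rceil$, we thus have
$P(\tau_{n+1}<\infty)\le Kt^{-3\delta}$.

Define $e_k=0$ if $\tau_k=\infty$, and otherwise
\begin{equation*}
e_k=\int_{\tau_k}^{t'}\Bigl(\E[\one\{s\le\zeta\}h_s\,|\,\F_{\tau_k}]
-\frac{K_3}{\omega(s-\tau_k)}\Bigr)_+ds .
\end{equation*}
We have $\tau_k\ge t/2\ge s^{0.9}$. Apply~\eqref{one} at time $s$ with
$\tau=\tau_k$ and with $\xi$ the indicator that the integrand is
positive. This gives $\E e_k\le Kt^{-1/4}$, and so
$P(\max_{k\le n}e_k>1)\le Knt^{-1/4}\le Kt^{-3\delta}$.

For $l\le n$ let
\begin{equation*}
\mathcal{S}^{(l)}=\{\tau_k:\ l\le k\le n,\ \tau_k<\tau_l+t^{3/4},\
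e_l,\dots,e_k\le1\}.
\end{equation*}
Whether $\tau_k$ belongs to this set is decided at time~$\tau_k$. Since
$t^{3/4}\le N$, we have $\omega(g)=1+g$ at all lags $g$ within the set.
The left side of~\eqref{occ} for $\mathcal{S}^{(l)}$ is therefore at most
$2+K_3\log(1+2^m)\le K_0m$, and Lemma~\ref{L2} applies.

Suppose that $t<\zeta\le t'$, $\tau_{n+1}=\infty$, and
$\max_{k\le n}e_k\le1$. Take $B$ from (P-4). Its gaps are below
$\sqrt{2t}$, and $n\sqrt{2t}<t^{3/4}<t/2$. If $B$ had more than $n$
points, the last $n+1$ would lie in $(t/2,\zeta]$, which is impossible.
So $B$ has diameter below $t^{3/4}$ and is contained in some
$\mathcal{S}^{(l)}$. As $\Phi(B)>\frac12\log t$, Lemma~\ref{L2} bounds
the probability of this case by $4n^2t^{-\theta/2}\le Kt^{-3\delta}$.
This proves~\eqref{tail}.

\medskip\noindent\textbf{Step VI: Conclusion.}
For deterministic weights $w_t^i\in[0,1]$ define the excess rate
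\begin{equation*}
\varrho_t=\sum_iw_t^i\bigl(\beta(y_t^i)-q^i(t)\bigr)
+\beta(y_t^a)\beta(y_t^b).
\end{equation*}
Let $\Delta$ be the supremum of $\E\int_0^{T'}\varrho_tdt$ over all
horizons $T'\le T$, initial states, powers bounded by~$\bar\nu$, weights,
and admissible controls. Then $0\le\Delta\le3T<\infty$. Since $q^i$ is
nonincreasing, (P-3) gives, for a stopping time $\tau$ and on
$\{\tau<T'\}$,
\begin{align}\label{restart}
\E\Bigl[\int_\tau^{T'}\varrho_tdt\,\Big|\,\F_\tau\Bigr]
&\le\Delta+\sum_i\int_\tau^{T'}\bigl(q^i(t-\tau)-q^i(t)\bigr)dt
\nonumber\\
&\le\Delta+\sum_i\int_0^\tau q^i(t)\,dt .
\end{align}

For $t\ge2^{10}$, inequality~\eqref{one} with $\tau=t^{0.9}$
and~\eqref{two} give
\begin{equation*}
\E[\one\{t\le\zeta\}\varrho_t]\le\sum_i\Bigl(q^i(t-t^{0.9})-q^i(t)
+P(t^{0.9}<\zeta<t)\,q^i(t)\Bigr)+Kt^{-5/4}.
\end{equation*}
The integral of the right side over $[2^{10},T']$ is bounded by a
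constant. For the term containing the probability, use~\eqref{tail} and
$q^i(t)\le Kt^{\delta-1}$. For the difference, a change of variable shows
that the integral of $(1-0.9t^{-0.1})q^i(t-t^{0.9})$ is at most
$\int_0^{T'}q^i$, while $t^{-0.1}q^i(t-t^{0.9})\le Kt^{-1.09}$. Also,
by~\eqref{tail},
\begin{equation*}
\E\Bigl[\one\{\zeta<T'\}\int_0^\zeta q^i(t)\,dt\Bigr]
=\int_0^{T'}q^i(t)P(t<\zeta<T')\,dt\le K .
\end{equation*}
Using~\eqref{restart} at $\tau=\zeta$, we conclude that
\begin{equation}\label{almost}
\E\int_0^{T'}\varrho_tdt\le K+P(\zeta<T')\,\Delta .
\end{equation}

If the powers vanish on $[0,\ell_0]$, then $\zeta>\ell_0$.
By~\eqref{tail} we can fix a constant $\ell_0$ so large that in this case
the right side of~\eqref{almost} is at most $K+\Delta/2$. For general
powers put $p=e^{-2\bar\nu\ell_0}$, so that $L_{\ell_0}\ge p$. If
$T'>\ell_0$, write
\begin{equation}\label{split}
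L_{T'}=p\,\frac{L_{T'}}{L_{\ell_0}}
+(L_{\ell_0}-p)\frac{L_{T'}}{L_{\ell_0}} .
\end{equation}
The first term is $p$ times the density of the system whose powers are
set to zero on $[0,\ell_0]$. The second is the density of a measure of
mass $1-p$ with the same conditional law given $\F_{\ell_0}$ as~$P$.
By~\eqref{restart} at $\tau=\ell_0$,
\begin{equation*}
\E\int_0^{T'}\varrho_tdt\le p(K+\Delta/2)+(1-p)\Delta+5\ell_0 .
\end{equation*}
This also holds for $T'\le\ell_0$, since $\varrho_t\le3$. Taking the
supremum yields $\Delta\le2K+10\ell_0/p$, which does not depend on $T$
or~$N$.

The choice $w_t^j=\alpha^i\nu_t^i/\bar\nu$ gives
$J(T)-J^\circ(T)\le\bar\nu\Delta$, and the choice $w=0$ gives
$U(T)\le\Delta$. If the powers vanish on $[0,\ell]$ with $\ell\ge2^{10}$,
then~\eqref{two}, \eqref{tail}, and a restart at $\zeta$ give
$U(T)-U(\ell)\le K\ell^{-1/4}+K\ell^{-3\delta}\Delta$. For smaller
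$\ell$, inequality~\eqref{fade} follows from $U(T)\le\Delta$.\qed

\section{Proof of Theorem~\ref{T2}(i)}\label{B}
Here $N=\infty$. Let $c_1\le1$, put $\bar\nu=c_1\log T/(\log\log T)^2$,
and take $T$ so large that $\bar\nu\ge2$. We use the preliminaries and
Steps I--III of Appendix~\ref{A} with horizon $2T$, extending the control
by zero. Note that $c\le K\log\bar\nu$. The constants $K,K_4,K_5$ below
do not depend on $\bar\nu$, $T$, or~$c_1$.

\medskip\noindent\textbf{Step I: Reduction.}
Put $\Theta_t=\int_0^t(\beta(y_s^a)+\beta(y_s^b))ds$ and
$\mathcal{A}=\{\Theta_T\le T^{0.1}\}$. It suffices to prove that, for
every initial state and every admissible control,
\begin{equation}\label{goal}
P(\mathcal{A})\ge T^{-0.1}.
\end{equation}
Indeed, restart whenever $\Theta$ reaches a multiple of $T^{0.1}+1$.
By~\eqref{goal} and (P-3), the next multiple is reached by time $T$ with
conditional probability at most $1-T^{-0.1}$. Hence
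$\E\Theta_T\le2T^{0.2}$, and $\eta=\E\Theta_T/(2T)\le T^{-4/5}$.

\medskip\noindent\textbf{Step II: An additional random drift.}
Let $k_0=\lceil K_4\log\bar\nu\rceil$ and $m=K_5\bar\nu\log\bar\nu$,
where $K_4$ and $K_5$ are chosen in Step~III. Put $M_k=m$ for $k\le k_0$
and $M_k=m/k$ for $k>k_0$. For $0\le k\le\log_2T$ and $i=a,b$, let
$\Xi_k^i$ be independent and uniform on the centered disc of radius
$(2^kM_k)^{1/2}$. Let $\phi$ be the continuous, piecewise linear path in
$\mathbb{R}^4$ which vanishes on $[0,1]$, has increment
$\Xi_k=(\Xi_k^a,\Xi_k^b)$ over $[2^k,2^{k+1}]$, and is constant after the
last of these intervals.

Let $\tilde P$ be the law of the system with powers set to zero on
$[0,2]$ and with control $v-\phi$. Here $v$ is the same function of the
records and the original seed as before, and $\phi$ is added to the seed.
This control is admissible, so Appendix~\ref{A} applies to~$\tilde P$.

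The errors are now $y=(X+\phi)-v$, so we may also view $\phi$ as a shift
of the Brownian path. Given $\phi$, the Cameron--Martin density of this
shift has second moment
$\exp\int\|\Sigma^{-1/2}\dot\phi_t\|^2dt\le\exp(K\sum_kM_k)$. Use the
Cauchy--Schwarz inequality, and then~\eqref{split} with $\ell_0=2$. Since
$\sum_kM_k\le Km(k_0+\log\log T)\le Kc_1\log T$, we obtain
\begin{equation}\label{CM}
\tilde P(\mathcal{A})^2
\le P(\mathcal{A})\exp\Bigl(4\bar\nu+K\sum_kM_k\Bigr)
\le P(\mathcal{A})\,T^{Kc_1}.
\end{equation}

\medskip\noindent\textbf{Step III: Survival of sparseness.}
Put $p_k=\tilde P(\zeta>2^k)$. Let $t\in[2^k,2^{k+1}]$ with
$1\le k\le\log_2T$, and let $\tau=2^{k-1}$. Under $Q$, the variable
$\Xi_{k-1}$ is independent of the state, the marked records, and the rest
of the seed. It enters $y_t$ additively, and it does not enter $v_t$,
$L_\tau$, or $\one\{\zeta>\tau\}$. The average of $\beta(y_t^i)$ over
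$\Xi_{k-1}$ is at most $(\rho\,2^{k-1}M_{k-1})^{-1}$. This has two
consequences. First, by (P-2) with $\HH=\{\emptyset\}$,
\begin{equation}\label{start}
p_{k_0}\ge\EQ\exp\Bigl(-\int_2^{2^{k_0}}h_tdt\Bigr)
\ge1-K\bar\nu k_0/m .
\end{equation}
Second, for $k\ge20$, inequality~\eqref{key} gives
\begin{equation}\label{count}
\tilde{\E}\,\bigl|S\cap(2^k,2^{k+1}\wedge\zeta]\bigr|
\le K\bar\nu\,p_{k-1}/M_{k-1}+K\bar\nu^22^{-k/4}.
\end{equation}

Let $21\le k\le\log_2T$ and suppose that $2^k<\zeta\le2^{k+1}$. The set
$B$ of (P-4) has more than $k/(3c)$ points, because
$c|B|>\frac12\log\zeta$. Either $B\subset(2^{k-1},\zeta]$, or the bound
on its gaps forces at least $2^{(k-3)/2}\ge k$ of its points into that
interval. In both cases $|S\cap(2^{k-1},\zeta]|\ge k/(3c)$. Apply
Markov's inequality, with~\eqref{count} for $k-1$ and~$k$. Since
$M_{k-2},M_{k-1}\ge m/k$, we get
\begin{equation}\label{delay}
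p_k-p_{k+1}\le\frac{Kc\bar\nu}{m}\,p_{k-2}+Kc\bar\nu^22^{-k/4}.
\end{equation}

The constants in~\eqref{start} and~\eqref{delay} do not depend on $K_4$
or~$K_5$. Choose $K_4$ so that $k_0\ge21$ and the last term
of~\eqref{delay} is at most $0.98^k/400$ for $k\ge k_0$. This is possible
because $2^{-1/4}<0.98$. Then choose $K_5$ so that
$Kc\bar\nu/m\le0.01$ and $p_{k_0}\ge0.99$.

We claim that $p_{k+1}\ge0.98\,p_k$ for all $k\le\log_2T$. This is clear
for $k<k_0$. If it holds below an index $k\ge k_0$, then
$p_k\ge0.98^k$ and $p_{k-2}\le p_k/0.96$. So~\eqref{delay} gives
$p_k-p_{k+1}\le0.02\,p_k$, which proves the claim. In particular,
\begin{equation*}
\tilde P(\zeta>T)\ge0.98\,T^{-0.03}.
\end{equation*}

Finally, \eqref{one} with $\tau=t/2$ gives
$\tilde{\E}\,\Theta_{T\wedge\zeta}\le K(\log T+\bar\nu)\le K\log T$. For
large $T$, Markov's inequality then yields
\begin{equation*}
\tilde P(\mathcal{A})\ge0.98\,T^{-0.03}-KT^{-0.1}\log T\ge T^{-0.04}.
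\end{equation*}
By~\eqref{CM}, $P(\mathcal{A})\ge T^{-0.08-Kc_1}$. Choosing $c_1$ with
$Kc_1\le0.02$ proves~\eqref{goal}.\qed

\end{document}
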